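# A short proof of the triangle inequality reduction for graph partitioning in sparse graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph with $n$ nodes and $m$ edges, to be partitioned into any number of clusters under monotone cluster constraints. Nguyen, Minoux, Nguyen, Nguyen and Sirdey proved that the $O(n^3)$ triangle inequalities of the standard model can be replaced by $O(nm)$ of them without changing the optimal value of the model or of its continuous relaxation. (For the relaxation, monotonicity is understood to hold at fractional points too.) We give a proof of a few lines that uses no paths, no induction and no truncation. A solution of the reduced model is read as a matrix, and the $\ell_\infty$ distances between its rows form a solution of the full model with the same cost. We also show by a six-node example that the published extension to a bounded number of clusters fails as stated, and we repair its integer model with $O(n^2)$ additional variables and constraints.

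*Keywords:* Graph partitioning; Triangle inequality; Fréchet embedding

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with $V=\{1,\dots,n\}$, $|E|=m$ and edge lengths $l_e\in\mathbb Z_+$. Let $\mathcal G$ be a nondecreasing function of $n$ variables. The *graph partitioning problem with set constraints* (GPP-SC) of Nguyen et al. [1] asks for a partition of $V$ into clusters such that:

- the incidence vector $y^C$ of each cluster $C$ satisfies $\mathcal G(y^C)\le 0$;
- the edges joining different clusters have the least possible total length.

Two examples are the knapsack version (GPKC), which bounds the node weight of a cluster, and the capacity version (GPCC), which bounds the total capacity of the edges meeting a cluster.

The Node–Node model of this problem has a variable for each pair of nodes and three triangle inequalities for each triple, as in [2]. The main result of [1], Theorem 3.3 together with Corollary 3.4, says that the triples containing no edge of $G$ may be discarded, both in the integer model and in its relaxation.

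Reductions of this kind have been studied in several settings. Dinh and Thai [3] obtained one for modularity maximization. Miyauchi and Sukegawa [4] and Sukegawa [5] treated the integer model of clique partitioning, and Nguyen, Minoux and Nguyen [6] treated metric and cut polyhedra. Green, Yuki and Thottethodi [7, Appendix D] recently gave a version for concurrent flows.

The proofs for the relaxations in [1], [3] and [7] all rely on shortest paths. The most concise one we know is in [3, Theorem 2], and it has the same steps as that of [1]:

1. Use the solution as edge weights and form the shortest-path distance.
2. Show, by induction along a path, that this distance dominates the solution and hence agrees with it on the edges.
3. Obtain the triangle inequalities by concatenating paths.
4. Truncate the distance at 1 and check that the previous properties survive.

We replace this construction by the formula
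$$d_{uv}=\max_{w\in V}|x_{uw}-x_{vw}|.$$
The triangle inequalities now come from a norm, and the bound $d\le 1$ is automatic. Domination is read off from one term of the maximum. Agreement on the edges is a restatement of the retained constraints. No inequalities of the model have to be chained together.

The formula is classical. When $x$ is a metric, sending each point to its row of distances is Fréchet's isometric embedding into $\ell_\infty$ [8]; see also [9]. Embeddings have also been used to repair matrices that are not metrics [10]. Our contribution is the observation that the reduced triangle inequalities make this map preserve the length of every edge, and that the theorem of [1] follows at once. We know of no earlier proof of the reduction along these lines.

Section 2 sets up the model, and Section 3 contains the whole proof. Section 4, which is not needed for the main theorem, deals with a bound on the number of clusters. Section 5 checks the hypothesis for GPKC and GPCC.

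## 2. The Node–Node model for GPP-SC

Let $E_n$ be the set of pairs of distinct nodes and $\mathcal T$ the set of triples of distinct nodes, both unordered. We read $x\in[0,1]^{E_n}$ as a symmetric matrix with $x_{uu}=0$. Its row $u$ is denoted by $\chi^u=(x_{uw})_{w\in V}$, and its restriction to $E$ by $x_E$. Inequalities between vectors are componentwise.

The triangle inequalities of a triple $\{u,v,w\}$ are
$$x_{uw}\le x_{uv}+x_{vw},\qquad x_{vw}\le x_{uv}+x_{uw},\qquad x_{uv}\le x_{uw}+x_{vw}. \tag{1}$$
A binary $x$ satisfies (1) on all of $\mathcal T$ exactly when "$x_{uv}=0$" is an equivalence relation. In that case $x$ encodes a partition, and $\mathbb 1-\chi^u$ is the incidence vector of the cluster of $u$. With $g_u(x)=\mathcal G(\mathbb 1-\chi^u)$, the model is
$$
(\mathrm{IP})\quad
\begin{cases}
\min & \sum_{uv\in E} l_{uv}x_{uv}\\
\text{s.t.} & (1)\ \text{ for all } \{u,v,w\}\in\mathcal T,\\
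& g_u(x)\le 0\ \text{ for all } u\in V,\\
& x\in\{0,1\}^{E_n}.
\end{cases}
$$
Its relaxation $(\overline{\mathrm{IP}})$ allows $x\in[0,1]^{E_n}$.

The relaxation requires $\mathcal G$ to be defined on $[0,1]^n$, and we take it to be nondecreasing there. Consequently
$$x\le x'\ \Longrightarrow\ g_u(x')\le g_u(x)\qquad\text{for all } x,x'\in[0,1]^{E_n},\ u\in V. \tag{M}$$
This is the hypothesis used in [1], where the proof of Lemma 3.1 compares the values of $g_u$ at fractional points. We assume neither linearity nor convexity. Optimal values are understood as infima, equal to $+\infty$ for an infeasible program.

## 3. The reduced model for GPP-SC

Let $\mathcal T'$ consist of the triples that contain both ends of some edge, so that $|\mathcal T'|\le m(n-2)$. The reduced model of [1] is
$$
(\mathrm{RIP})\quad
\begin{cases}
\min & \sum_{uv\in E} l_{uv}x_{uv}\\
\text{s.t.} & (1)\ \text{ for all } \{u,v,w\}\in\mathcal T',\\
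& g_u(x)\le 0\ \text{ for all } u\in V,\\
& x\in[0,1]^{E_n},\quad x_E\in\{0,1\}^E.
\end{cases}
$$
Its relaxation $(\overline{\mathrm{RIP}})$ omits the condition $x_E\in\{0,1\}^E$.

**Lemma 3.1.** *Suppose that $x\in[0,1]^{E_n}$ satisfies (1) on $\mathcal T'$, and put*
$$d_{uv}=\|\chi^u-\chi^v\|_\infty=\max_{w\in V}|x_{uw}-x_{vw}|.$$
*Then $d\in[0,1]^{E_n}$, $d$ satisfies (1) on $\mathcal T$, $d\ge x$, and $d_E=x_E$.*

**Proof.** The $d_{uv}$ are $\ell_\infty$ distances between points of the unit cube, so they lie in $[0,1]$ and satisfy every triangle inequality. The terms $w=u$ and $w=v$ of the maximum equal $x_{uv}$, so $d_{uv}\ge x_{uv}$. If $uv\in E$, every other $w$ gives a triple $\{u,v,w\}\in\mathcal T'$, and the first two inequalities in (1) say that $|x_{uw}-x_{vw}|\le x_{uv}$. Hence $d_{uv}=x_{uv}$. □

**Theorem 3.2** ([1, Theorem 3.3]). *Under (M), the optimal values of $(\overline{\mathrm{IP}})$ and $(\overline{\mathrm{RIP}})$ are equal.*

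**Proof.** A feasible point of $(\overline{\mathrm{IP}})$ is feasible for $(\overline{\mathrm{RIP}})$. Conversely, let $x$ be feasible for $(\overline{\mathrm{RIP}})$ and take $d$ from Lemma 3.1. Since $d\ge x$, we have $g_u(d)\le g_u(x)\le0$ for all $u$. So $d$ is feasible for $(\overline{\mathrm{IP}})$, and it has the same cost as $x$ because $d_E=x_E$. □

**Corollary 3.3** ([1, Corollary 3.4]). *Under (M), the optimal values of $(\mathrm{IP})$ and $(\mathrm{RIP})$ are equal.*

**Proof.** A feasible point of (IP) is feasible for (RIP). Conversely, let $x$ be feasible for (RIP) and round $d$ up componentwise. The binary vector $\lceil d\rceil$ satisfies (1) on $\mathcal T$, since $a\le b+c$ implies $\lceil a\rceil\le\lceil b\rceil+\lceil c\rceil$. It dominates $x$, so it is feasible for (IP) by (M). It equals $x$ on $E$, because $d_E=x_E$ is binary. □

The partition obtained in the corollary has a direct description: *two nodes share a cluster exactly when their rows in $x$ are equal.*

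**Remark 3.4.** The proofs show that the full and reduced feasible sets have the same projection onto the edge variables, which also covers Lemma 3.1 of [1]. They use neither the connectivity of $G$ nor the signs of the lengths. They need only the $2m(n-2)$ inequalities $|x_{uw}-x_{vw}|\le x_{uv}$ with $uv\in E$ and $w\ne u,v$, which are the ones retained in [3].

**Remark 3.5.** In general $d$ is not the point constructed in [1] and [3]. For the path with edges $12$ and $23$, and $x_{12}=x_{23}=x_{13}=\frac12$, we get $d=x$, whereas the shortest-path construction raises $x_{13}$ to $1$.

## 4. The case of a bounded number of clusters

To allow at most $k$ clusters, [1] uses representative variables $z\in[0,1]^V$ in the manner of [11]. The model (kIP) is (IP) together with
$$z_u\le x_{vu}\quad(v<u),\qquad z_u+\sum_{v<u}(1-x_{vu})\ge1\quad(u\in V),\qquad \sum_{u\in V}z_u\le k. \tag{2}$$
For binary $x$, the first two families force $z_u=1$ if $x_{vu}=1$ for all $v<u$, and $z_u=0$ otherwise. Thus the feasible points of (kIP) encode the feasible partitions with at most $k$ clusters, with $z$ marking the smallest node of each cluster.

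The model (kRIP) is (kIP) with $\mathcal T'$ in place of $\mathcal T$, all of $x$ remaining binary. Theorem 4.3 of [1] states that the two models have the same optimal value. This is not true in general.

**Example 4.1.** Let $G$ be the star on $\{1,\dots,6\}$ with centre $5$. The edge $56$ has length 3 and the other four edges have length 1. Give the nodes the weights $(4,1,1,4,2,2)$, limit the weight of a cluster to 7, and let $k=2$.

A feasible partition must separate nodes 1 and 4. Each cluster then has room for weight 3, so nodes 5 and 6 are separated, and then so are nodes 2 and 3. Every such partition, for instance $\{1,2,5\},\{3,4,6\}$, cuts the edge $56$ and two unit edges. The value of (kIP) is therefore 5.

Now set $x_{12}=x_{23}=x_{34}=x_{56}=0$ and all other $x_{uv}=1$. Set $z_1=z_5=1$ and all other $z_u=0$. Then (2) holds. The only triples violating (1) are $\{1,2,3\}$ and $\{2,3,4\}$, and neither contains an edge. The sets $\{v:x_{uv}=0\}$, for $u=1,\dots,6$, have weights $5,6,6,5,4,4$, so the cluster constraints hold. This point is feasible for (kRIP) and costs 4.

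The argument in [1, Lemma 4.1] assigns each node $u$ to a representative $r$ with $x_{ru}=0$. In the example, nodes 3 and 4 have no such representative. It is enough to require one explicitly. Let $(\mathrm{kRIP}^+)$ be (kRIP) with additional continuous variables $s_{vu}$, $v<u$, subject to
$$0\le s_{vu}\le z_v,\qquad s_{vu}\le 1-x_{vu},\qquad z_u+\sum_{v<u}s_{vu}\ge1\quad(u\in V). \tag{3}$$
This adds $O(n^2)$ variables and constraints. With (3) in place, the assignment rule of [1] works.

**Theorem 4.2.** *For nondecreasing $\mathcal G$, the optimal values of $(\mathrm{kIP})$ and $(\mathrm{kRIP}^+)$ are equal.*

**Proof.** A feasible point of (kIP) satisfies (3) with $s_{vu}=z_v(1-x_{vu})$, so it extends to a feasible point of $(\mathrm{kRIP}^+)$.

Conversely, let $(x,z,s)$ be feasible for $(\mathrm{kRIP}^+)$. By (2), $z$ is binary and the set $R=\{r:z_r=1\}$ has at most $k$ elements. Every node $u$ has some $r\in R$ with $x_{ur}=0$. Indeed, if $u\in R$ we take $r=u$, and otherwise (3) provides an $r$ with $s_{ru}>0$. Let $\rho(u)$ be the smallest $r\in R$ with $x_{ur}=0$, and take the nonempty sets $\rho^{-1}(r)$ as clusters.

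There are at most $k$ clusters. The cluster $C=\rho^{-1}(r)$ satisfies $y^C\le\mathbb 1-\chi^r$, so $\mathcal G(y^C)\le g_r(x)\le0$.

Let $uv\in E$. If $x_{uv}=0$, then $\chi^u=\chi^v$ by Lemma 3.1, and so $\rho(u)=\rho(v)$. If $\rho(u)=\rho(v)=r$, then $x_{uv}\le x_{ur}+x_{vr}=0$; this inequality is trivial for $r\in\{u,v\}$ and belongs to (1) otherwise. The partition therefore cuts exactly the edges with $x_{uv}=1$, and gives a feasible point of (kIP) with the same cost. □

## 5. Two special cases of GPP-SC

### 5.1. Knapsack constraints (GPKC)

For node weights $a_v\ge0$ and a bound $W$, we have
$$g_u(x)=\sum_{v\in V}a_v(1-x_{uv})-W.$$
This function satisfies (M), so Theorem 3.2 and Corollary 3.3 apply.

### 5.2. Capacity constraints (GPCC)

For edge capacities $t_{vw}\ge0$ and a bound $T$, we have
$$g_u(x)=\sum_{vw\in E}t_{vw}(1-x_{uv}x_{uw})-T,$$
which also satisfies (M).

The computations in [1] use Fortet's linearization [12]. It replaces each product $x_{uv}x_{uw}$ by a variable lying between $\max\{0,x_{uv}+x_{uw}-1\}$ and $\min\{x_{uv},x_{uw}\}$. Since $t\ge0$, these variables may be set to their upper bounds, and the constraint on $x$ becomes
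$$\sum_{vw\in E}t_{vw}\bigl(1-\min\{x_{uv},x_{uw}\}\bigr)-T\le0.$$
The left-hand side again satisfies (M), so both results hold for the linearized model as well.

## 6. Conclusions

Under monotone cluster constraints, the reduction from $O(n^3)$ to $O(nm)$ triangle inequalities rests on one fact: taking $\ell_\infty$ distances between the rows of a reduced solution produces a semimetric, lowers no entry, and changes no edge entry. This proves the result for the relaxation, and rounding up proves it for the integer model.

When the number of clusters is bounded, the reduced integer model of [1] can underestimate the optimum, and the constraints (3) make it exact. We have not compared the continuous relaxations of (kIP) and $(\mathrm{kRIP}^+)$.

## References

[1] D.P. Nguyen, M. Minoux, V.H. Nguyen, T.H. Nguyen, R. Sirdey, Improved compact formulations for a wide class of graph partitioning problems in sparse graphs, Discrete Optim. 25 (2017) 175–188.

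[2] M. Grötschel, Y. Wakabayashi, A cutting plane algorithm for a clustering problem, Math. Program. 45 (1989) 59–96.

[3] T.N. Dinh, M.T. Thai, Finding community structure with performance guarantees in complex networks, arXiv:1108.4034, 2011.

[4] A. Miyauchi, N. Sukegawa, Redundant constraints in the standard formulation for the clique partitioning problem, Optim. Lett. 9 (2015) 199–207.

[5] N. Sukegawa, On the redundancy of transitivity constraints in the clique partitioning problem, arXiv:2605.01481, 2026.

[6] V.H. Nguyen, M. Minoux, D.P. Nguyen, Reduced-size formulations for metric and cut polyhedra in sparse graphs, Networks 69 (1) (2017) 142–150.

[7] C. Green, S. Yuki, M. Thottethodi, Throughput-optimized networks at scale, arXiv:2605.27963, 2026.

[8] M. Fréchet, Les dimensions d'un ensemble abstrait, Math. Ann. 68 (1910) 145–168.

[9] M. Deza, M. Laurent, Geometry of Cuts and Metrics, Springer, Berlin, 1997.

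[10] W. Li, F. Yu, Z. Ma, Metric nearness made practical, Proc. AAAI Conf. Artif. Intell. 37 (7) (2023), doi:10.1609/aaai.v37i7.26041.

[11] Z. Ales, A. Knippel, A. Pauchet, Polyhedral combinatorics of the K-partitioning problem with representative variables, Discrete Appl. Math. 211 (2016) 1–14.

[12] R. Fortet, L'algèbre de Boole et ses applications en recherche opérationnelle, Trab. Estadística 11 (2) (1960) 111–118.
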